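# A SHORT ANALYSIS OF THE MAXIMUM FLOW ALGORITHM USING MA ORDERINGS AND PREFLOWS

Claude

*Autonomous unpublished manuscript*

*Abstract* Matsuoka and Fujishige showed that their preflow algorithm based on maximum adjacency (MA) orderings finds a maximum flow in $O(n\log nU)$ rounds, for a network with $n$ vertices, no parallel arcs, and integer capacities at most $U$. We give a simpler proof. It rests on one fact: if a round delivers $\delta$ units, then the remaining rounds of the same stage deliver at most $n\delta$ units altogether. This fact does not involve the maximum flow value, and it covers both stages of the algorithm at once. It gives the explicit bound of $n+4n\lceil\log_2U\rceil$ rounds.

**Keywords**: Maximum flow, MA ordering, preflow, analysis of algorithms

## 1. Introduction

MA orderings are known from the work of Nagamochi and Ibaraki [9] on edge-connectivity, and Fujishige [3] based a maximum flow algorithm on them. Fujishige and Isotani [4] studied a scaling variant, and Shioura [10] showed that the original algorithm is not strongly polynomial. Matsuoka and Fujishige [8] combined MA orderings with the preflows of Karzanov [6] and of Goldberg and Tarjan [5]. Their algorithm, FMAP, first moves as much excess as possible to the sink and then returns the rest to the source. Consider a network with $n$ vertices, $m$ arcs, no parallel arcs, and integer capacities at most $U$. Their main theorem [8, Theorem 3.3] states that FMAP finds a maximum flow in $O(n\log nU)$ rounds and $O(n(m+n\log n)\log nU)$ time. The only proof we know is theirs, which compares each round of the first stage with the maximum flow value. The bound for the second stage is stated there without a separate argument.

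In this note we prove the theorem for the same algorithm by comparing each round with the rounds that follow it. We use the same cut as [8], but examine it at the end of the round, when no excess is waiting inside it. The excess terms, the optimal value and the recurrence of the earlier proof then drop out, and one argument serves for both stages. The count also replaces $\log nU$ by $\log 2U$. The only result we quote is the time bound for Fibonacci heaps.

Section 2 fixes notation. Section 3 states the algorithm and contains the whole proof. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. Preflows and Residual Network

Let $G=(V,A)$ be a directed graph with $n$ vertices and $m$ arcs. It has no loops or parallel arcs, but may have pairs of opposite arcs. We are given a source $s^+$, a sink $s^-\ne s^+$, and capacities $c:A\to\{0,1,\dots,U\}$ with $U\ge1$. We call $s^+$ and $s^-$ *terminals* and the other vertices *inner*.

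For a function $\varphi$ on $A$ with $0\le\varphi\le c$, the *excess* $e_\varphi(v)$ is the inflow minus the outflow at $v$. The sum $e_\varphi(X)=\sum_{v\in X}e_\varphi(v)$ is thus the net flow into $X\subseteq V$. We call $\varphi$ a *preflow* if $e_\varphi(v)\ge0$ for all $v\ne s^+$. We call it a *flow*, of *value* $e_\varphi(s^-)$, if all inner vertices have excess zero. An inner vertex with positive excess is *active*.

Each arc $a=(u,v)$ gives a *residual arc* $(u,v)$ of capacity $c(a)-\varphi(a)$ and a residual arc $(v,u)$ of capacity $\varphi(a)$. Residual arcs of capacity zero are omitted. To *push* $\varepsilon$ along the first or the second of these is to raise or lower $\varphi(a)$ by $\varepsilon$, respectively. For $u\notin X$, let $c_\varphi(u,X)$ be the total capacity of the residual arcs from $u$ into $X$. We call $X$ *closed* if no residual arc enters it.

Any $\psi$ with $0\le\psi\le c$ satisfies

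$$e_\psi(X)-e_\varphi(X)\le\sum_{u\notin X}c_\varphi(u,X),\tag{2.1}$$

because $\psi(a)-\varphi(a)\le c(a)-\varphi(a)$ on arcs entering $X$, and $\varphi(a)-\psi(a)\le\varphi(a)$ on arcs leaving $X$.

## 3. The Algorithm and Its Analysis

We first restate the algorithm of [8]. Ties are broken arbitrarily, and the lists may be in any order.

**Procedure** MA-Ordering($r$)

**Step 0**: Put $v_0\leftarrow r$, $W\leftarrow\{r\}$ and $k\leftarrow0$.

**Step 1**: If $W$ is closed, return $(v_0,\dots,v_k)$ and the lists $L_{v_1},\dots,L_{v_k}$.

**Step 2**: Choose $v\notin W$ maximizing $c_\varphi(v,W)$, and let $L_v$ list the residual arcs from $v$ into $W$. Put $k\leftarrow k+1$, $v_k\leftarrow v$ and $W\leftarrow W\cup\{v\}$. Go to Step 1.

**Procedure** Sweep

For $i=k,k-1,\dots,1$, skipping $v_i$ if it is $s^-$, take the arcs of $L_{v_i}$ in turn. Along each, push the smaller of its residual capacity and the current excess of $v_i$.

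**Procedure** FMAP

**Step 0**: Let $\varphi$ equal $c$ on the arcs leaving $s^+$ and $0$ on all other arcs.

**Step 1**: Call MA-Ordering($s^-$). If $v_1,\dots,v_k$ all have excess zero, go to Step 2. Otherwise call Sweep and repeat Step 1.

**Step 2**: Call MA-Ordering($s^+$). If no vertex is active, return $\varphi$. Otherwise call Sweep and repeat Step 2.

We refer to Steps 1 and 2 of FMAP as its two *stages*. The *root* $r$ is $s^-$ in the first stage and $s^+$ in the second. A *round* is an ordering followed by a sweep, and its *gain* is the resulting increase in the excess of $r$. Pushes of amount zero are disregarded.

The first lemma collects routine facts, all of which hold because the set of ordered vertices is closed.

**Lemma 3.1.**

(a) *Within a stage, each ordering uses only vertices of the preceding one.*

(b) *Within a stage, the terminal other than the root takes part in no push.*

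(c) *A stage stops exactly when its current ordering contains no active vertex.*

(d) *If FMAP stops, it returns a maximum flow.*

*Proof.* A sweep changes $\varphi$ only inside the closed set $W$ of ordered vertices. So $W$ stays closed, and the next ordering cannot leave it. This is (a).

Initially no residual arc leaves $s^+$. Hence $s^+$ is absent from the first ordering, and by (a) from every ordering of the first stage. This gives (b) and (c) for that stage. It also shows that in both stages only active vertices push, so $\varphi$ remains an integral preflow.

Let $Z$ be the last ordered set of the first stage. It is closed and has no active vertex, so no push can enter it or start in it. This state therefore persists through the second stage. As $s^-\in Z$, we get (b). As also $s^+\notin Z$, the value of any flow $\psi$ is $e_\psi(Z)$, and (2.1) with $X=Z$ gives (d).

Finally, an ordered set $W$ of the second stage is closed, so the arcs leaving it carry no flow and $e_\varphi(V\setminus W)\le0$. Since $s^+\in W$, no vertex outside $W$ is active. This gives (c). □

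The next lemma is the heart of the proof.

**Lemma 3.2.** *Suppose that a round is not the last of its stage and has gain $\delta$. Then $\delta\ge1$, and the later rounds of the stage gain less than $n\delta$ in total.*

*Proof.* Let $\varphi$ and $\varphi'$ be the preflows before and after the round. By Lemma 3.1(a) and (c), some vertex in the ordering of this round is active under $\varphi'$. Let $v$ be the first such vertex, let $X$ be the set of vertices preceding it, and put $\beta=c_\varphi(v,X)\ge1$.

Each vertex of $X\setminus\{r\}$ either has excess zero under $\varphi'$ or is the other terminal, whose excess is constant by Lemma 3.1(b). So its excess is never lower during the stage than it is under $\varphi'$. Hence every preflow $\psi$ of the stage satisfies

$$e_\psi(r)-e_{\varphi'}(r)\le e_\psi(X)-e_{\varphi'}(X).\tag{3.1}$$

The sweep pushes only toward earlier vertices. Thus nothing leaves $X$, and $v$ receives nothing after its turn. Since $v$ is left active, it saturated its whole list and sent $\beta$ units into $X$. Taking $\psi=\varphi$ in (3.1) gives $\delta\ge\beta\ge1$.

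By the MA rule, $c_\varphi(u,X)\le\beta$ for every $u\notin X$. Since nothing left $X$, we also have $c_{\varphi'}(u,X)\le\beta$. For any later $\psi$, (2.1) therefore bounds the right-hand side of (3.1) by $(n-1)\beta<n\delta$. □

We now count the rounds according to the size of their gains. After Step 0 the inner vertices hold at most $(n-2)U$ units of excess, and each round lowers this total by its gain. So at most $n-2$ rounds have gain $U$ or more.

Set aside these rounds and the last round of each stage. By Lemma 3.2, each remaining round has gain in $[\Delta,2\Delta)$ for one of the $\lceil\log_2U\rceil$ numbers $\Delta=1,2,4,\dots$ smaller than $U$. Fix a stage and $\Delta$. After the first such round the stage gains less than $2n\Delta$, so fewer than $2n$ such rounds can follow. There are thus at most $2n$ of them, and the total number of rounds is at most

$$(n-2)+2+2\cdot2n\lceil\log_2U\rceil .$$

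A Fibonacci heap performs an insertion or an improvement of a key in $O(1)$ amortized time, and an extraction of the best key in $O(\log n)$ amortized time [2]. With the keys $c_\varphi(v,W)$, an ordering therefore takes $O(m+n\log n)$ time, where arithmetic operations have unit cost. A sweep takes $O(m+n)$ time. Each stage computes one more ordering for its final test. Together with Lemma 3.1(d), this proves the theorem.

**Theorem 3.3.** *Let a network have $n$ vertices, $m$ arcs, no loops or parallel arcs, and integer capacities at most $U$, where $U\ge1$. Then FMAP returns a maximum flow after at most $n+4n\lceil\log_2U\rceil$ rounds of Steps 1 and 2 together, and it runs in $O(n(m+n\log n)\log 2U)$ time. In particular, it needs $O(n\log nU)$ rounds and $O(n(m+n\log n)\log nU)$ time.*

The assumptions are those of [8]. The absence of parallel arcs is implicit there, in the bound $nU$ on the maximum flow value.

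## 4. Comparison with Earlier Proofs

The set $X$ in Lemma 3.2 is the set $W_l$ in the proof of [8, Lemma 3.2]. The estimate of a cut by $n$ times an MA key goes back to Fujishige [3]. The proof in [8] examines this cut before the sweep, when $X$ may still contain active vertices. It bounds the gain from below by a key plus a sum of excesses. It bounds the maximum flow value from above by a residual cut plus another such sum. It then combines these with the MA estimate into a geometric recurrence for the distance to the optimum.

After the sweep $X$ has no active vertex, so those sums are not needed. The single inequality (3.1), applied once to the past and once to the future, gives both halves of Lemma 3.2. The lemma does not mention the optimum, so it applies unchanged to the second stage. Optimality is checked once, for the returned flow.

The facts in Lemma 3.1 are of a standard kind for preflow methods. In particular, the last paragraph of its proof is the observation of Goldberg and Tarjan [5] that an active vertex can reach the source. Grouping iterations by powers of two is also standard. It appears in the analysis of maximum-capacity augmenting paths and capacity scaling [1, Section 7.3], and in that of the scaling version of Fujishige's algorithm [4, 7]. Lemma 3.2 makes this count available for FMAP, which has no scaling parameter.

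The replacement of $\log nU$ by $\log2U$ is a minor by-product. For the first stage it can also be derived from the recurrence in [8], by using integrality once the distance to the optimum is below $n$.

## 5. Conclusion

We have proved the theorem of Matsuoka and Fujishige, for both stages of their algorithm, from the fact that the gain of one round bounds all later gains of its stage. Our bound still depends on $U$, so it does not settle their question of whether FMAP is strongly polynomial.
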